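# NORM SUBOPTIMALITY CONDITIONS FOR MONOTONE EQUILIBRIUM CONSTRAINTS AND COMPACTNESS OF THE CONTROL OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mathematical programs with equilibrium constraints (MPECs) of the form
$$0\in G(x,y)+Q(x,y)$$
in reflexive spaces, where $G$ and $Q$ are maximal monotone in $y$, the cost is locally Lipschitzian, and the geometric constraint is weakly sequentially closed. If the operators depend compactly on $x$, we show that near each suboptimal solution there are qualified approximate multipliers whose residuals are small *in norm*. No qualification condition and no sequential normal compactness is needed. When $x$ enters through a bounded linear operator $B$ between Hilbert spaces, the result is sharp: the norm conditions hold for all such programs *if and only if $B$ is compact*. Under a corresponding continuity assumption we also treat convex lower-level problems that have no multipliers. This gives a fuzzy second-order sum rule for proper lower semicontinuous convex functions, in which the direction is approximated weakly and all other estimates are in norm.

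*Key words and phrases:* Equilibrium constraints, Suboptimality conditions, Maximal monotone operators, Bilevel programming, Coderivatives, Fuzzy calculus.

## 1. Introduction

The subject of this paper is the MPEC
$$
\left\{\begin{array}{ll}
\text{minimize} & \varphi_0(x,y)\\
\text{subject to} & (x,y)\in\Omega,\\
& 0\in G(x,y)+Q(x,y),
\end{array}\right. \tag{1.1}
$$
where $x\in X$ is a parameter or control, $y\in Y$ is the equilibrium variable, and both $G$ and $Q$ are set-valued. Two classes of problems motivate this format.

- *Set-valued variational inequalities*, for which $Q(x,y)=N(y;\Theta)$ is the normal cone to a closed convex set.
- *Bilevel programs* with a convex lower-level objective $f(x,\cdot)+g(x,\cdot)$, for which $G=\partial_yf$ and $Q=\partial_yg$.

Problem (1.1) often has no optimal solution in infinite dimensions. Bao, Gupta and Mordukhovich [2] therefore derived *suboptimality conditions*, which are approximate multiplier rules for approximate minimizers. Their *weak* conditions require almost nothing of the data, but measure the residual of the Euler equation in the weak\* topology. Their *strong* conditions measure it in norm, and require a qualification condition together with sequential normal compactness (SNC) of at least one of the two graphs.

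The basic monotone models are not covered by the strong conditions. Indeed, the graph of a maximal monotone operator on an infinite-dimensional separable Hilbert space is nowhere SNC (Proposition 2.3). We therefore ask when norm estimates hold for monotone equilibria with *neither* of these two assumptions.

For the constraint
$$Bx\in A_1(y)+A_2(y), \tag{1.2}$$
with maximal monotone $A_1,A_2$ and a bounded linear operator $B$ between Hilbert spaces, we obtain an exact answer. Given a closed subspace $X_0\subset X$, the residual can be made uniformly small on the unit ball of $X_0\times Y$, for all such operators, all closed convex $\Omega$, and all locally Lipschitzian costs, if and only if $B|_{X_0}$ is compact (Theorem 5.2). Finite-dimensional subspaces $X_0$ give weak\* estimates in $x$, while $X_0=X$ gives norm estimates.

The sufficiency part holds in reflexive spaces and for nonlinear dependence on $x$ (Theorem 3.4). It extends to convex bilevel programs whose lower-level solutions need not satisfy $0\in G+Q$ (Theorem 4.2), and this yields a second-order sum rule without qualification conditions (Corollary 4.3). Our counterexample also shows that one norm estimate asserted in [2, Theorem 3.2] fails for general data, although it is valid in the monotone setting considered here (Remark 5.3).

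Let us describe the closest earlier work. Vanderwerff and Zhu [17] showed that the norm fuzzy sum rule fails for lower semicontinuous functions in every infinite-dimensional Banach space. Norm versions of approximate stationarity are known under weak continuity or uniform lower semicontinuity assumptions; see [5, 6, 11] and especially Kruger and Mehlitz [14]. The penalization in Section 3 belongs to that line of work, and the closedness property of monotone operators behind it is an adaptation of results in [4, 7].

The main new points are the necessity of compactness within the monotone class and the treatment of lower-level problems without multipliers. Dempe and Dutta [8] showed that in the latter case a bilevel program and its first-order reformulation can be different problems. Our argument uses the sequential first-order calculus of Attouch, Baillon and Théra [1] and Thibault [16], and it is related to the adapted penalization of Barbu [3].

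Section 2 collects the tools. Sections 3 and 4 contain the suboptimality conditions for monotone equilibria and for convex bilevel programs, respectively. Section 5 proves the necessity of compactness.

Throughout, $X$ and $Y$ are real reflexive Banach spaces, $U:=X\times Y$, and $u=(x,y)$. Products carry the sum norm, and Hilbert spaces are identified with their duals. A feasible point is *$\varepsilon$-optimal* if its cost is less than the infimum plus $\varepsilon$.

## 2. Tools of Variational Analysis

We use the constructions of [15]. The *Fréchet subdifferential* $\widehat\partial\varphi(\bar w)$ of a function finite at $\bar w$ consists of all $w^*$ such that
$$\varphi(w)\ge\varphi(\bar w)+\langle w^*,w-\bar w\rangle+o(\|w-\bar w\|).$$
The *Fréchet normal cone* $\widehat N(\bar w;C)$ is the Fréchet subdifferential of the indicator function of $C$. The *Fréchet coderivative* of a set-valued mapping $F$ is
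$$\widehat D^*F(w,z)(p):=\big\{w^*\ \big|\ (w^*,-p)\in\widehat N((w,z);\operatorname{gph}F)\big\}.$$
For a single-valued locally Lipschitzian $F$ it equals $\widehat\partial\langle p,F\rangle(w)$. The normal cone to a product of sets is the product of the normal cones.

Two classical results will be used repeatedly. The first is due to Ekeland [9]. The second is due to Fabian [10]; see also [15, Theorem 2.33].

**Theorem 2.1.** (Ekeland's variational principle). *Let $\varphi$ be lower semicontinuous and bounded below on a closed subset $C$ of a Banach space. Let $\varphi(w_0)$ be finite for some $w_0\in C$, and let $\eta>0$. Then there is $\widehat w\in C$ that minimizes $\varphi+\eta\|\cdot-\widehat w\|$ on $C$ and satisfies $\varphi(\widehat w)+\eta\|\widehat w-w_0\|\le\varphi(w_0)$.*

**Theorem 2.2.** (semi-Lipschitzian fuzzy sum rule). *Let $\varphi_1,\dots,\varphi_n$ be lower semicontinuous functions on a reflexive space that are finite at $\bar w$, all but one of them being Lipschitzian around $\bar w$. If $\bar w$ is a local minimizer of their sum, then for every $\eta>0$ there are $w_i$ and $w_i^*\in\widehat\partial\varphi_i(w_i)$ with $\|w_i-\bar w\|\le\eta$ and $\|w_1^*+\dots+w_n^*\|\le\eta$.*

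A set $C$ is *SNC* at $\bar w$ if each weak\* null sequence $w_k^*\in\widehat N(w_k;C)$ with $w_k\to\bar w$ is norm null.

**Proposition 2.3.** (monotone graphs are not SNC). *If $A$ is maximal monotone on an infinite-dimensional separable Hilbert space, then $\operatorname{gph}A$ is not SNC at any of its points.*

*Proof.* By Minty's theorem, $\operatorname{gph}A$ is the image, under a linear isomorphism, of the graph of the everywhere defined nonexpansive mapping $J=(I+A)^{-1}$. It suffices to consider $\operatorname{gph}J$ at a point $(\bar w,J\bar w)$.

Let $(e_k)$ be an orthonormal basis and let $E_n:=\operatorname{span}\{e_1,\dots,e_n\}$. The set $K_n:=\{w\in\bar w+E_n\mid\|w-\bar w\|\le1/n\}$ is compact. Hence there is $k_n\ge n$ with $|\langle e_{k_n},Jw\rangle|<1/(2n^2)$ on $K_n$. The function $\langle e_{k_n},J\rangle+\|\cdot-\bar w\|/n$ then attains its minimum over $K_n$ at a relative interior point.

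Theorem 2.2 gives $w_n\to\bar w$ and $w_n^*\in\widehat\partial\langle e_{k_n},J\rangle(w_n)$ whose projection onto $E_n$ has norm at most $2/n$. Since $\|w_n^*\|\le1$, the normals $(w_n^*,-e_{k_n})$ to $\operatorname{gph}J$ converge to zero weakly but not in norm. ■

The graph of $(x,y)\mapsto A(y)-Bx$ is the image of $X\times\operatorname{gph}A$ under a linear isomorphism. Thus [2, Theorem 4.2] never applies to (1.2) in such a space $Y$.

## 3. Norm Suboptimality Conditions for Monotone Equilibria

Fix a closed subspace $X_0\subset X$, and measure elements of $U^*$ by the seminorm
$$\|u^*\|_0:=\sup\big\{\langle u^*,u\rangle\ \big|\ u\in X_0\times Y,\ \|u\|\le1\big\}.$$
We write $x_k\to_0x$ if $x_k\rightharpoonup x$ weakly and $\operatorname{dist}(x_k-x;X_0)\to0$. This is weak convergence when $X_0=X$, and norm convergence when $\dim X_0<\infty$.

We impose the following assumptions on $\Omega\subset U$ and $G,Q\colon U\rightrightarrows Y^*$.

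**(A1)** If $(x_k,y_k)\in\Omega$, $x_k\to_0x$, and $y_k\rightharpoonup y$, then $(x,y)\in\Omega$.

**(A2)** The operators $G(x,\cdot)$ and $Q(x,\cdot)$ are maximal monotone for every $x$.

**(A3)** If $x_k\to_0x$, then every point of $\operatorname{gph}G(x,\cdot)$ is the norm limit of a sequence of points of $\operatorname{gph}G(x_k,\cdot)$. The same holds for $Q$.

Every weakly sequentially closed set satisfies (A1). For
$$G(x,y)=A_1(y)-Bx,\qquad Q(x,y)=A_2(y), \tag{3.1}$$
assumption (A3) holds if $B|_{X_0}$ is compact, because $x_k\to_0x$ then implies $Bx_k\to Bx$ in norm. We do not assume that $G+Q$ is maximal.

Under these assumptions $\Omega$, $\operatorname{gph}G$, and $\operatorname{gph}Q$ are norm closed. For the graphs this follows by passing to the limit in the monotonicity inequality and using maximality. The feasible set of (1.1) need not be closed, so, as in [2], we work with the closed set
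$$\Xi:=\big\{(u,z)\in U\times Y^*\ \big|\ u\in\Omega,\ z\in G(u),\ -z\in Q(u)\big\}.$$

Let $\Gamma:=\Omega\times\operatorname{gph}G\times\operatorname{gph}Q$, with points $\zeta=(u_\Omega,u_G,z_G,u_Q,z_Q)$. For $\zeta\in\Gamma$, denote by $\mathcal N(\zeta)$ the set of all pairs $(u_\Omega^*+u_G^*+u_Q^*,\ p_Q-p_G)\in U^*\times Y$ such that
$$u_\Omega^*\in\widehat N(u_\Omega;\Omega),\quad u_G^*\in\widehat D^*G(u_G,z_G)(p_G),\quad u_Q^*\in\widehat D^*Q(u_Q,z_Q)(p_Q). \tag{3.2}$$

The first lemma is a parametric version of the demiclosedness results in [4, 7].

**Lemma 3.1.** (weak limits of approximate equilibria). *Assume* (A1)–(A3). *Let $\zeta_k\in\Gamma$ satisfy $x_\Omega^k\to_0x$, $y_\Omega^k\rightharpoonup y$, $z_G^k\rightharpoonup z$, and*
$$\|u_G^k-u_\Omega^k\|+\|u_G^k-u_Q^k\|+\|z_G^k+z_Q^k\|\to0.$$
*Then $(x,y,z)\in\Xi$.*

*Proof.* We have $(x,y)\in\Omega$ by (A1). Also $x_G^k\to_0x$ and $x_Q^k\to_0x$. Along a subsequence, $\langle z_G^k,y_G^k\rangle\to\langle z,y\rangle+d$ for some real $d$, and then $\langle z_Q^k,y_Q^k\rangle\to-\langle z,y\rangle-d$. Monotonicity and (A3) give
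$$
\begin{aligned}
\langle z-v^*,y-v\rangle&\ge-d&&\text{for all }(v,v^*)\in\operatorname{gph}G(x,\cdot),\\
\langle -z-v^*,y-v\rangle&\ge d&&\text{for all }(v,v^*)\in\operatorname{gph}Q(x,\cdot).
\end{aligned}
$$
Suppose that $d\le0$. The first inequality and maximality yield $z\in G(x,y)$. Taking $(v,v^*)=(y,z)$ in it shows that $d=0$. The second inequality now yields $-z\in Q(x,y)$. The case $d\ge0$ is symmetric. ■

Our penalty functions will be invariant under translations by the subspace
$$L:=\big\{(d,d,z,d,-z)\ \big|\ d\in X_0\times Y,\ z\in Y^*\big\}.$$

**Lemma 3.2.** (multipliers for penalized problems). *Let $(u^*,p)\in U^*\times Y$ and $\eta>0$. Suppose that $\widehat\zeta$ is a local minimizer over $\Gamma$ of*
$$-\langle u^*,u_\Omega\rangle-\langle z_G,p\rangle+\Lambda(\zeta)+\Pi(\zeta),$$
*where $\Lambda$ is Lipschitzian with modulus $3\eta$, and $\Pi$ is Lipschitzian and invariant under translations by $L$. Then every neighborhood of $\widehat\zeta$ contains a point $\zeta\in\Gamma$ for which some $(n^*,q)\in\mathcal N(\zeta)$ satisfies*
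$$\|n^*-u^*\|_0\le12\eta,\qquad\|q-p\|\le8\eta.$$

*Proof.* Apply Theorem 2.2 to the linear part, $\Lambda$, $\Pi$, and the indicator function of $\Gamma$. Subgradients of $\Lambda$ have norm at most $3\eta$, and those of $\Pi$ vanish on $L$. We obtain $\zeta\in\Gamma$ as close to $\widehat\zeta$ as desired and a normal
$$(u_\Omega^*,u_G^*,-p_G,u_Q^*,-p_Q)\in\widehat N(\zeta;\Gamma)$$
such that
$$\big|\langle u_\Omega^*+u_G^*+u_Q^*-u^*,d\rangle+\langle z,p_Q-p_G-p\rangle\big|\le4\eta\,(3\|d\|+2\|z\|)$$
for all $d\in X_0\times Y$ and $z\in Y^*$. Both estimates follow. ■

**Theorem 3.3.** (normals to monotone equilibrium constraints). *Assume* (A1)–(A3), *and let $(u^*,p)\in\widehat N((\bar u,\bar z);\Xi)$. Put $\bar\zeta:=(\bar u,\bar u,\bar z,\bar u,-\bar z)$. Then for every $\varepsilon>0$ there are $\zeta\in\Gamma$ and $(n^*,q)\in\mathcal N(\zeta)$ such that*
$$\|\zeta-\bar\zeta\|\le\varepsilon,\qquad\|n^*-u^*\|_0\le\varepsilon,\qquad\|q-p\|\le\varepsilon.$$

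*Proof.* Put $\eta:=\varepsilon/12$, $w^*:=(u^*,p)$, $\bar w:=(\bar u,\bar z)$, and $w(\zeta):=(u_\Omega,z_G)$. Choose $r>0$ so that
$$\langle w^*,w-\bar w\rangle\le\eta\|w-\bar w\|\quad\text{whenever }w\in\Xi,\ \|w-\bar w\|\le r. \tag{3.3}$$
On the closed set $\Gamma_r:=\{\zeta\in\Gamma\mid\|w(\zeta)-\bar w\|\le r\}$ consider
$$\Phi_k(\zeta):=-\langle w^*,w(\zeta)-\bar w\rangle+2\eta\|w(\zeta)-\bar w\|+k\Pi(\zeta),$$
where
$$\Pi(\zeta):=\|u_G-u_\Omega\|+\|u_G-u_Q\|+\|z_G+z_Q\|+\operatorname{dist}(x_\Omega-\bar x;X_0).$$
The function $\Phi_k$ is bounded below on $\Gamma_r$ and vanishes at $\bar\zeta$. By Theorem 2.1 there is $\zeta_k\in\Gamma_r$ that minimizes $\Phi_k+\eta\|\cdot-\zeta_k\|$ over $\Gamma_r$ and satisfies $\Phi_k(\zeta_k)\le0$. In particular, $\Pi(\zeta_k)\le r\|w^*\|/k$.

Pass to a subsequence along which $w_k:=w(\zeta_k)\rightharpoonup w=(x,y,z)$. The distance to $X_0$ is weakly lower semicontinuous, so $x-\bar x\in X_0$, and hence $x_\Omega^k\to_0x$. Lemma 3.1 gives $w\in\Xi$, and $\|w-\bar w\|\le r$. From $\Phi_k(\zeta_k)\le0$ and (3.3) we get
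$$
\begin{aligned}
\eta\limsup_k\|w_k-\bar w\|&\le\limsup_k\big(\langle w^*,w_k-\bar w\rangle-\eta\|w_k-\bar w\|\big)\\
&\le\langle w^*,w-\bar w\rangle-\eta\|w-\bar w\|\le0.
\end{aligned} \tag{3.4}
$$
Thus $\zeta_k\to\bar\zeta$ in norm, and the ball constraint in $\Gamma_r$ is inactive for large $k$. It remains to apply Lemma 3.2 with the penalty $k\Pi$ and with $\Lambda(\zeta)=2\eta\|w(\zeta)-\bar w\|+\eta\|\zeta-\zeta_k\|$. ■

We say that the *norm suboptimality conditions* hold at $\bar u$ with accuracy $\varepsilon$ (relative to $X_0$) if there are $u_0\in U$, $u_0^*\in\widehat\partial\varphi_0(u_0)$, a point $\zeta\in\Gamma$, and multipliers (3.2) such that
$$\|u_i-\bar u\|\le\varepsilon\ \text{ for }i\in\{0,\Omega,G,Q\},\qquad\|z_G+z_Q\|\le\varepsilon, \tag{3.5a}$$
$$\|u_0^*+u_\Omega^*+u_G^*+u_Q^*\|_0\le\varepsilon,\qquad\|p_G-p_Q\|\le\varepsilon. \tag{3.5b}$$

**Theorem 3.4.** (norm suboptimality conditions for monotone MPECs). *Assume* (A1)–(A3). *Let $\varphi_0$ be locally Lipschitzian, and let the infimum in* (1.1) *be finite. Then, for every $\varepsilon>0$, conditions* (3.5) *hold at every $\varepsilon^2$-optimal solution $\bar u$. Moreover, given any $\bar z$ with $(\bar u,\bar z)\in\Xi$, one can arrange that $\|z_G-\bar z\|\le\varepsilon$.*

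*Proof.* Choose $\varepsilon'\in(0,\varepsilon)$ such that $\bar u$ is $(\varepsilon')^2$-optimal, and put $\eta:=(\varepsilon-\varepsilon')/2$. Regard $\varphi_0$ as a function of $(u,z)$. Theorem 2.1 gives $\widehat w\in\Xi$ within distance $\varepsilon'$ of $(\bar u,\bar z)$ that minimizes $\varphi_0+\varepsilon'\|\cdot-\widehat w\|$ over $\Xi$.

By Theorem 2.2 there are $u_0$ within $\eta$ of $\widehat u$, a point $w'\in\Xi$ within $\eta$ of $\widehat w$, a subgradient $u_0^*\in\widehat\partial\varphi_0(u_0)$, and a normal $(u^*,p)\in\widehat N(w';\Xi)$ with
$$\|u_0^*+u^*\|\le\varepsilon'+\eta,\qquad\|p\|\le\varepsilon'+\eta.$$
Apply Theorem 3.3 to $(u^*,p)$ at $w'$ with accuracy $\eta$. All the asserted estimates follow, since $\varepsilon'+2\eta=\varepsilon$. ■

**Remark 3.5.** (the two extreme choices of $X_0$). For $X_0=X$ all estimates are in norm. This covers (3.1) with $X=L^2(D)$, $Y=H_0^1(D)$ on a bounded domain $D$, and the embedding $B\colon L^2(D)\to H^{-1}(D)$. The two maximal monotone operators are arbitrary; for example, one may describe friction and the other an obstacle.

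For $\dim X_0<\infty$, assumption (A3) holds in (3.1) for every bounded $B$. Letting $X_0$ vary, we obtain weak\* estimates in $x^*$ and norm estimates in all other components.

**Remark 3.6.** (nearby points). As in the weak conditions of [2], the multipliers in (3.5) are evaluated at different nearby points. Without a qualification condition they cannot be evaluated at a single feasible point. This is already seen by minimizing $y\in\mathbb R$ subject to the monotone equation $y^3=0$.

## 4. Convex Lower-Level Problems without Multipliers

We now consider the optimistic bilevel program
$$\text{minimize }\varphi_0\ \text{ over }\ S:=\big\{(x,y)\in\Omega\ \big|\ y\text{ minimizes }f(x,\cdot)+g(x,\cdot)\big\}. \tag{4.1}$$
Put $G:=\partial_yf$ and $Q:=\partial_yg$. A point of $S$ need not satisfy $0\in G+Q$, and $\Xi$ may even be empty. In place of (A2) and (A3) we assume the following.

**(B)** For every $x$, the functions $f(x,\cdot),g(x,\cdot)\colon Y\to(-\infty,\infty]$ are convex and their domains intersect. If $x_k\to_0x$ and $y_k\rightharpoonup y$, then
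$$f(x,y)\le\liminf_kf(x_k,y_k),\qquad\limsup_kf(x_k,v)\le f(x,v)\ \text{ for all }v\in Y.$$
The same holds for $g$.

For example, (B) holds for $f(x,y)=f(y)-\langle Bx,y\rangle$ and $g(x,y)=g(y)$ if $f,g$ are lower semicontinuous and convex with intersecting domains and $B|_{X_0}$ is compact. Passing to the limit in the defining inequalities shows that, under (A1) and (B), the sets $S$ and $\Gamma$ are norm closed.

The next lemma is a form of the sequential sum rule of [1, 16]. We include its proof because we need the rates.

**Lemma 4.1.** (approximate lower-level multipliers). *Let $f,g$ be proper lower semicontinuous convex functions on $Y$, and let $\bar y$ minimize $f+g$ with a finite value. Then there are $a_k,a_k'\to\bar y$, $b_k\in\partial f(a_k)$, and $b_k'\in\partial g(a_k')$ such that*
$$k\|a_k-a_k'\|\to0,\qquad\|b_k+b_k'\|\to0,\qquad\|b_k\|\le k+1\ \text{ for large }k.$$

*Proof.* Let $(a_k,a_k')$ minimize
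$$f(a)+g(a')+k\|a-a'\|+\|a-\bar y\|^2+\|a'-\bar y\|^2.$$
Since $f$ and $g$ have continuous affine minorants, minimizers exist. The minimal value is at most $(f+g)(\bar y)$, so the sequences $a_k$, $a_k'$, and $k\|a_k-a_k'\|$ are bounded.

Every subsequence thus has a further subsequence along which $a_k$ and $a_k'$ have a common weak limit. Hence $\liminf_k(f(a_k)+g(a_k'))\ge(f+g)(\bar y)$, and the last three terms tend to zero. The Moreau–Rockafellar sum rule gives subgradients $b_k=-kc_k-j_k$ and $b_k'=kc_k-j_k'$, where $\|c_k\|\le1$, $\|j_k\|=2\|a_k-\bar y\|$, and $\|j_k'\|=2\|a_k'-\bar y\|$. ■

The subgradients $b_k$ may diverge, so Lemma 3.1 does not apply. Instead we penalize $\|z_G\|$ with a small weight and $\|u_G-u_Q\|$ with a large one, chosen so that the product of the two weights tends to infinity.

**Theorem 4.2.** (norm suboptimality conditions for convex bilevel programs). *Assume* (A1) *and* (B), *and let $\varepsilon>0$.*

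(i) *For every $u^*\in\widehat N(\bar u;S)$ there are $\zeta\in\Gamma$ and $(n^*,q)\in\mathcal N(\zeta)$ such that $u_\Omega,u_G,u_Q$ lie within $\varepsilon$ of $\bar u$ and*
$$\|z_G+z_Q\|\le\varepsilon,\quad\|z_G\|\,\|y_G-y_Q\|\le\varepsilon,\quad\|n^*-u^*\|_0\le\varepsilon,\quad\|q\|\le\varepsilon.$$

(ii) *If $\varphi_0$ is locally Lipschitzian and the infimum in* (4.1) *is finite, then conditions* (3.5), *together with $\|z_G\|\,\|y_G-y_Q\|\le\varepsilon$, hold at every $\varepsilon^2$-optimal solution of* (4.1).

*Proof.* (i) Put $\eta:=\varepsilon/12$, and choose $r>0$ such that $\langle u^*,u-\bar u\rangle\le\eta\|u-\bar u\|$ whenever $u\in S$ and $\|u-\bar u\|\le r$. Apply Lemma 4.1 to $f(\bar x,\cdot)$ and $g(\bar x,\cdot)$, and select positive numbers $\theta_k\to0$ with
$$\theta_k^4\ge k\|a_k-a_k'\|,\qquad\theta_k^2\ge\|a_k-\bar y\|+\|b_k+b_k'\|.$$
On $\Gamma_r:=\{\zeta\in\Gamma\mid\|u_\Omega-\bar u\|\le r\}$ define
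$$\Phi_k(\zeta):=-\langle u^*,u_\Omega-\bar u\rangle+2\eta\|u_\Omega-\bar u\|+\frac{\theta_k}{k}\|z_G\|+\Pi_k(\zeta),$$
where
$$\Pi_k(\zeta):=\frac{k}{\theta_k^3}\|u_G-u_Q\|+\frac1{\theta_k}\Big(\|u_G-u_\Omega\|+\|z_G+z_Q\|+\operatorname{dist}(x_\Omega-\bar x;X_0)\Big).$$
For large $k$, the value of $\Phi_k$ at $(\bar u,(\bar x,a_k),b_k,(\bar x,a_k'),b_k')\in\Gamma_r$ is at most $4\theta_k$. Theorem 2.1 provides $\zeta_k$ that minimizes $\Phi_k+\eta\|\cdot-\zeta_k\|$ over $\Gamma_r$ and satisfies $\Phi_k(\zeta_k)\le4\theta_k$. With $c:=r\|u^*\|+4$ we obtain, for large $k$,
$$\|z_G^k\|\le\frac{ck}{\theta_k},\qquad\|u_G^k-u_Q^k\|\le\frac{c\,\theta_k^3}{k},\qquad\|z_G^k\|\,\|u_G^k-u_Q^k\|\le c^2\theta_k^2. \tag{4.2}$$
The three terms in parentheses in $\Pi_k(\zeta_k)$ also tend to zero.

Along a subsequence, $u_\Omega^k\rightharpoonup u=(x,y)$. As in the proof of Theorem 3.3, all three parameter sequences converge to $x$ in the sense $\to_0$, and $u\in\Omega$. For any $v\in Y$, adding the two subgradient inequalities gives
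$$f(x_G^k,v)+g(x_Q^k,v)\ge f(u_G^k)+g(u_Q^k)+\langle z_G^k+z_Q^k,v-y_Q^k\rangle+\langle z_G^k,y_Q^k-y_G^k\rangle.$$
The last two terms tend to zero, the final one by (4.2). Assumption (B) now shows that $y$ minimizes $f(x,\cdot)+g(x,\cdot)$, so $u\in S$.

Since $\Phi_k(\zeta_k)\le4\theta_k\to0$, the computation (3.4), with $u_\Omega^k$ in place of $w_k$, yields $u_\Omega^k\to\bar u$ in norm. For large $k$ the ball constraint is therefore inactive, $\theta_k/k\le2\eta$, and $\zeta_k$ satisfies the required primal estimates strictly. Apply Lemma 3.2 with $p=0$, the penalty $\Pi_k$, and
$$\Lambda(\zeta)=2\eta\|u_\Omega-\bar u\|+\frac{\theta_k}{k}\|z_G\|+\eta\|\zeta-\zeta_k\|,$$
in a neighborhood of $\zeta_k$ on which those estimates remain valid.

(ii) Repeat the proof of Theorem 3.4 with the closed set $S$ in place of $\Xi$ and with assertion (i) in place of Theorem 3.3. ■

For a convex function $f$, write $\widehat\partial^2f(y,z):=\widehat D^*(\partial f)(y,z)$.

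**Corollary 4.3.** (second-order fuzzy sum rule without qualification conditions). *Let $f,g$ be proper lower semicontinuous convex functions on a reflexive space $Y$. Let $\bar z\in\partial(f+g)(\bar y)$ and $y^*\in\widehat\partial^2(f+g)(\bar y,\bar z)(p)$. Then for every $\varepsilon>0$ and every weak neighborhood $O$ of $0$ in $Y$ there are*
$$z_1\in\partial f(y_1),\quad z_2\in\partial g(y_2),\quad y_1^*\in\widehat\partial^2f(y_1,z_1)(p_1),\quad y_2^*\in\widehat\partial^2g(y_2,z_2)(p_2)$$
*such that $p_1\in p+O$ and*
$$\|y_i-\bar y\|\le\varepsilon,\quad\|z_1+z_2-\bar z\|\le\varepsilon,\quad\|p_1-p_2\|\le\varepsilon,\quad\|y_1^*+y_2^*-y^*\|\le\varepsilon.$$

*Proof.* Take $X:=Y^*$, $\Omega:=U$, and the lower-level functions $f(y)-\langle x,y\rangle$ and $g(y)$. Choose a finite-dimensional subspace $X_0\subset Y^*$ and $\varepsilon'\in(0,\varepsilon/2]$ so that $O$ contains every element of $Y$ whose restriction to $X_0$ has norm at most $\varepsilon'$.

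Then (B) holds, $S=\{(x,y)\mid x\in\partial(f+g)(y)\}$, and $(-p,y^*)\in\widehat N((\bar z,\bar y);S)$. The multipliers (3.2) have the form $u_\Omega^*=0$, $u_G^*=(-p_1,y_1^*)$, and $u_Q^*=(0,y_2^*)$, where $p_1=p_G$, $p_2=p_Q$, $z_1=z_G+x_G$, and $z_2=z_Q$. Apply Theorem 4.2(i) with accuracy $\varepsilon'$. ■

## 5. Necessity of Compactness

We first construct a smooth function whose gradient stays away from a fixed direction, although its zero set ends in that direction. As in Kakutani's fixed-point-free mapping [13], the construction couples a shift with the norm.

**Lemma 5.1.** (a smooth equation without approximate multipliers). *There is a function $h\colon\mathbb R\times\ell_2\to[0,\infty)$ with a globally Lipschitzian gradient such that*
$$h(t,a)=0\iff t\le0\text{ and }a=0, \tag{5.1}$$
$$|\partial_th(t,a)|\le1000\,\|\nabla_ah(t,a)\|\quad\text{for all }(t,a). \tag{5.2}$$

*Proof.* For $a=(a_n)_{n\ge1}$ and $n\ge1$, put $r_n:=(a_n-a_{n+1}/2)^+$ and $m_n:=(-a_n)^+$. Also put
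$$r_0:=\big(t-\|a\|^2/t-a_1/2\big)^+\ \text{ if }t>0,\qquad r_0:=0\ \text{ if }t\le0.$$
Define
$$h(t,a):=\sum_{n\ge0}4^{-n}r_n^2+8\sum_{n\ge1}m_n^2.$$
If $h(t,a)=0$, then $0\le a_n\le a_{n+1}/2$ for all $n$. This forces $a=0$, and then $t\le0$. The converse is obvious, so (5.1) holds.

*Smoothness.* The function $h-r_0^2$ is the squared norm of the positive part of a bounded linear image of $a$. Hence it has a Lipschitzian gradient.

On the open cone $\{\|a\|<2t\}$, the function $\psi:=t-\|a\|^2/t-a_1/2$ satisfies $|\psi|\le Ct$, $\|\nabla\psi\|\le C$, and $\|\nabla^2\psi\|\le C/t$. Thus $\nabla r_0^2=2\psi^+\nabla\psi$ is locally Lipschitzian there with a uniform modulus. Outside the closed cone $\{\|a\|\le3t/2\}$ we have $r_0=0$. At the origin $r_0^2$ is of second order and its gradient tends to zero. It follows that $\nabla r_0^2$ is globally Lipschitzian.

*The gradient estimate.* If $r_0=0$, then $\partial_th=0$. Otherwise $\|a\|<2t$, and
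$$|\partial_th|=2r_0\big(1+\|a\|^2/t^2\big)\le10r_0.$$
By homogeneity it suffices to prove that $r_0\le100\|\nabla_ah\|$ when $t=1$ and $r_0>0$. In this case $r_0\le2$. Set
$$d:=\tfrac12\nabla_ah,\qquad\delta:=\|d\|,\qquad\tau:=\delta/r_0,\qquad\rho_n:=4^{-n}r_n.$$
Differentiation gives $d_n=\rho_n-\rho_{n-1}/2-2r_0a_n-8m_n$. Therefore
$$\rho_n+|d_n|\ge\tfrac12\rho_{n-1}+2r_0a_n^++4m_n\ge\tfrac12\rho_{n-1}+2r_0|a_n|,\qquad n\ge1. \tag{5.3}$$
We estimate in turn the negative part, the tail, and the initial part of $a$.

If $a_n<0$, then $\rho_n\le m_{n+1}/2$. So (5.3) gives $4m_n\le m_{n+1}/2+|d_n|$ for every $n$, whence
$$\|m\|\le\delta/3\le\tau.$$

Let $N$ be the least positive integer with $4^{-N}\le r_0$. Then $4^N\le8/r_0$. For $n\ge N$ we have $\rho_n\le r_0(|a_n|+|a_{n+1}|/2)$. Taking $\ell_2$-norms over $n\ge N$ in (5.3), we obtain
$$\|(a_n)_{n\ge N}\|\le2\tau,\qquad\rho_N\le3\delta.$$

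Next, (5.3) implies $\rho_{n-1}+2\delta\le2(\rho_n+2\delta)$. Hence, for $1\le k\le N$,
$$r_{N-k}=4^{N-k}\rho_{N-k}\le4^{N-k}\cdot5\cdot2^k\delta\le40\cdot2^{-k}\tau,$$
and so $\sum_{n=0}^{N-1}r_n\le40\tau$. Summing the inequalities $a_n^+\le r_n+a_{n+1}^+/2$ over $1\le n<N$ gives
$$\sum_{1\le n<N}a_n^+\le80\tau+a_N^+\le82\tau.$$

Altogether, $\|a\|\le85\tau$ and $r_0\le40\tau$. By the definition of $r_0$,
$$1\le r_0+\|a\|/2+\|a\|^2\le83\tau+(85\tau)^2.$$
This requires $\tau\ge1/200$. Thus $r_0\le200\delta=100\|\nabla_ah\|$. ■

The next theorem realizes the equation $h=0$ as part of the optimality system of a convex lower-level problem.

**Theorem 5.2.** (compactness characterizes the norm suboptimality conditions). *Let $X,Y$ be Hilbert spaces, let $B\colon X\to Y$ be a bounded linear operator, and let $X_0\subset X$ be a closed subspace. The following are equivalent.*

(a) *The restriction $B|_{X_0}$ is compact.*

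(b) *For every problem* (1.1), (3.1) *with maximal monotone $A_1,A_2$, closed convex $\Omega$, locally Lipschitzian $\varphi_0$, and finite infimum, and for every $\varepsilon>0$, conditions* (3.5) *hold at every $\varepsilon^2$-optimal solution.*

(c) *For every feasible problem*
$$\text{minimize }\|y-y_d\|^2\quad\text{subject to}\quad x\in V,\ \ Bx\in\partial f(y), \tag{5.4}$$
*where $y_d\in Y$, $V\subset X$ is a closed subspace, and $f$ is proper, lower semicontinuous, and convex, and for every $\varepsilon>0$, conditions* (3.5) *hold at some $\varepsilon^2$-optimal solution. Here $G(x,y)=\partial f(y)-Bx$, $Q\equiv\{0\}$, and $\Omega=V\times Y$.*

*Proof.* Theorem 3.4 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose that (a) fails. We construct a problem (5.4) that violates (c).

By the spectral theorem, $X_0$ contains an infinite-dimensional separable closed subspace $V$ on which $\|Bx\|\ge b\|x\|$ for some $b>0$. After replacing $V$ by one of its closed hyperplanes, we may assume that the closed subspace $E:=BV$ is different from $Y$.

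Identify $E$ with the Hilbert sum $\mathbb R\oplus\ell_2$, put $e_0:=(1,0)\in E$, and pick a unit vector $e\perp E$. For $y\in Y$ write $v=(t,a):=P_Ey$ and $s:=\langle y,e\rangle$, where $P_E$ is the orthogonal projection. Let $\ell$ be a Lipschitz modulus of $\nabla h$, and define
$$f(y):=\begin{cases}10\ell\|v\|^2+s^2h(v),&|s|\le2,\\ \infty,&|s|>2,\end{cases}\qquad y_d:=e+\tfrac12e_0.$$

*Convexity.* Since $h\ge0$, we have $\|\nabla h\|^2\le2\ell h$. Along a segment in $\{|s|\le2\}$ on which $(v,s)$ has velocity $(d,\sigma)$, the function $f$ has a Lipschitzian derivative. Its second derivative is almost everywhere at least
$$20\ell\|d\|^2+2\sigma^2h-8|\sigma|\sqrt{2\ell h}\,\|d\|-4\ell\|d\|^2=\big(4\sqrt\ell\,\|d\|-|\sigma|\sqrt{2h}\big)^2\ge0.$$
Thus $f$ is convex. It is clearly proper and lower semicontinuous.

*Suboptimal solutions.* If $(x,y)$ is feasible in (5.4), then $y$ minimizes $f-\langle Bx,\cdot\rangle$, and $Bx\perp e$. Hence $s^2h(v)=0$. If $s=0$, the cost is at least $1$. If $h(v)=0$, then $t\le0$ by (5.1), and
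$$\|y-y_d\|^2=\|y-e\|^2-t+\tfrac14\ge\|y-e\|^2+\tfrac14.$$
The point $(0,e)$ is feasible and has cost $1/4$. So, for $\varepsilon<1/4$, every $\varepsilon^2$-optimal solution satisfies $\|y-e\|<\varepsilon$.

*Failure of the conditions.* Suppose that (3.5) holds at such a solution. Then $y_0$ and $y_G$ lie within $2\varepsilon$ of $e$, where $\nabla f$ exists and is locally Lipschitzian. Writing $p:=p_G$, we have
$$u_0^*=\big(0,2(y_0-y_d)\big),\qquad u_\Omega^*\in V^\perp\times\{0\},\qquad u_Q^*=0,$$
$$u_G^*=(-B^*p,y^*)\quad\text{with}\quad y^*\in\widehat\partial\langle p,\nabla f\rangle(y_G).$$
Testing (3.5b) on $V\times\{0\}$ and on $\{0\}\times Y$ gives
$$\|P_Ep\|\le\varepsilon/b,\qquad\|y^*-e_0\|\le5\varepsilon.$$
Furthermore,
$$\langle p,\nabla f(y)\rangle=\big\langle P_Ep,\ 20\ell v+s^2\nabla h(v)\big\rangle+2s\langle p,e\rangle h(v).$$
On the ball $\|y-e\|\le1$, the first term is Lipschitzian with modulus $C\|P_Ep\|$, where $C$ depends only on $\ell$. The second term is continuously differentiable. With $\lambda:=2s_G\langle p,e\rangle$ it follows that $\|P_Ey^*-\lambda\nabla h(v_G)\|\le C\varepsilon/b$. Therefore
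$$\|\lambda\nabla h(v_G)-e_0\|\le C'\varepsilon,\qquad C':=5+C/b.$$
Now (5.2) yields
$$1-C'\varepsilon\le|\lambda\,\partial_th(v_G)|\le1000\,\|\lambda\nabla_ah(v_G)\|\le1000\,C'\varepsilon,$$
which is impossible for small $\varepsilon$. ■

Problem (5.4) is also a bilevel program of the form (4.1), with $g=0$. So compactness cannot be dropped from Theorem 4.2 either.

**Remark 5.3.** (on the weak conditions for nonmonotone data). Theorem 3.2 of [2] is stated for arbitrary closed-graph mappings with values in an Asplund space $Z$. Besides the weak\* Euler equation, it asserts the norm estimate $\|z_G^*-z_Q^*\|\le\gamma$ for any prescribed $\gamma>0$. This assertion fails in general. Take $X=\mathbb R$, $Y=\{0\}$, $Z=\ell_2\oplus\mathbb R$, no functional or geometric constraints, and
$$\varphi_0(t):=-t,\qquad G(t):=\{(a,h(t,a))\mid a\in\ell_2\},\qquad Q(t):=\ell_2\times\{0\}.$$
By (5.1), the point $t=0$ is optimal. At all points of the two graphs the multipliers have the form
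$$x_G^*=\lambda\,\partial_th,\qquad z_G^*=\lambda(-\nabla_ah,1),\qquad x_Q^*=0,\qquad z_Q^*=(0,\mu).$$
The asserted conditions would give $|\lambda\,\partial_th-1|<1/2$ and $\|\lambda\nabla_ah\|\le\gamma$, which contradicts (5.2) for $\gamma\le1/2000$.

The gap in the proof in [2] is that the set defined there in (3.12) is not a weak\* neighborhood when $\dim Z=\infty$. Theorem 3.4 establishes the estimate for the monotone problems of Section 3.

**Remark 5.4.** (what remains open). Theorem 5.2 concerns the class of all monotone data. For a noncompact $B$, narrower classes may still satisfy (3.5). We have not settled this for affine complementarity constraints in nonatomic Lebesgue spaces, for which Harder and Wachsmuth [12] obtained pointwise M-stationarity under bounds on the multipliers of the branch problems. Nor have we decided whether the weak neighborhood in Corollary 4.3 can always be replaced by a ball.
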